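# Sample-Level Transfer without an Oracle: Minimax Rates for High-Dimensional Quantile Regression from Many Small Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be transferred to a sparse quantile regression when the importance weights of the source data are unknown. There are $n_0$ target observations and $K$ sources with a fixed number $m$ of observations each. An unknown fraction $\alpha$ of the sources is transferable. The rest are arbitrary, apart from a second-moment bound on their covariates. For a bounded target coefficient and under standard curvature conditions, we find the minimax $\ell_2$ rate up to constants. The lower bound requires that $\alpha$ be bounded away from one, $K$ be at most polynomial in $n_0$, and the squared rate be at most $1/\log n_0$.

In this range, sources of size one are useless. Given enough sources of size $m\ge2$, a target sample of order $\alpha^{-1/\lfloor m/2\rfloor}r^{-4}$ achieves any error $r$ above the bias of the transferable sources, in every dimension. This is optimal for dense high-dimensional coefficients. If the sources follow linear models with a common Gaussian design and uniformly tight errors, a dimension-free target sample suffices even for $m=1$, and we find that minimax rate too. Our general estimator takes exponential time. Under stronger conditions, semidefinite programming attains the same dimension-free target sample size.

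## 1 Introduction

Sparse quantile regression with $p$ covariates, of which $s$ are active, needs on the order of $s\log(ep/s)$ observations (see Belloni and Chernozhukov, 2011). Transfer learning matters most when the target sample is smaller than that. Source-level methods keep or discard whole domains (Li et al., 2022; Zhang and Zhu, 2025). The cost of not knowing which domains are informative is studied by Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026).

Zhao et al. (2026) and Xing et al. (2026) propose to weight individual source observations instead. With oracle weights, they obtain squared error $s\log p/(n_0+\mathbb E n_{\mathcal I})$, where $n_{\mathcal I}$ counts the retained observations. These weights depend on the unknown target coefficient. The feasible estimator of Xing et al. therefore starts from a target-only pilot with $\ell_1$ error $\gamma_0=o(1)$. For fixed screening parameters, its error bound contains the term $s\gamma_0^2$, so the bound is no better than that of the pilot. Two questions remain. What is the best possible rate without the oracle? Can sample-level transfer succeed when the target sample cannot supply a consistent pilot?

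We answer both questions for a source population made of many small units, such as single records or subjects with a few repeated measurements. No unit is large enough to be judged transferable on its own.

Combining a few trusted observations with many untrusted ones is known as semi-verified learning (Charikar et al., 2017; Meister and Valiant, 2018). The closest result is due to Jain et al. (2023), who build on Kong et al. (2020). For dense least squares, they achieve error $r$ from $\tilde O(p\alpha^{-2}r^{-4})$ sources of size two and $\tilde O(\alpha^{-1}r^{-4})$ target observations. This is an upper bound, and it needs the transferable sources to have nearly the same risk gradient as the target. Das et al. (2023) and Diakonikolas et al. (2025) allow adversarial batches, but their error guarantees do not vanish for fixed batch size.

Our contributions are the following.

1. **The minimax rate for arbitrary sources.** Under the restrictions in the abstract, Theorem 4 gives the rate up to constants. For $m\ge2$ and constant $\alpha$, the squared error is of order
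$$
\frac{d_0}{n_0}\wedge\Big\{h^2+\sqrt{\frac{d_0}{K}}+\frac{s}{n_0}\log\Big(1+\frac{\sqrt{n_0}}{s}\Big)\Big\},\qquad d_0=s\log(1+p/s),\tag{1.1}
$$
where $h$ is the bias of the transferable sources. The last term is at most $n_0^{-1/2}$ for all $s$ and $p$. The transferable sources may have designs and error laws unlike those of the target.

2. **The role of the source size.** For small $\alpha$, the rate has a phase for each even number up to $m$. With enough sources, the target sample size $\alpha^{-1}r^{-4}$ improves to $\alpha^{-1/\lfloor m/2\rfloor}r^{-4}$, and no further improvement is possible for dense high-dimensional coefficients. For $m=1$, the sources do not improve the target-only rate.

3. **Transfer from single observations.** Suppose that the sources follow linear models with a common Gaussian design and uniformly tight errors. A weight depending on a one-dimensional residual then makes all the phases available at $m=1$. Each observation may have its own coefficient and error law.

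4. **Adaptation and computation.** If $p\ge\log n_0$, the rate is attained without knowing $s$, $\alpha$ or $h$. If the transferable and target gradients nearly agree, the target design has enough moments and $K$ is polynomially large in $p$, semidefinite programming attains the dimension-free target sample size.

Our optimality results hold for fixed $m$. They do not cover the regime of a few large homogeneous sources analyzed by Xing et al. We report no numerical study.

Section 2 presents the models and the estimator, and Section 3 states the results. The proofs are in the Supplementary Material. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. The constants $c,C>0$ may change between lines. They never depend on $n_0,K,p,s,\alpha$ or $h$.

## 2 Methodology

### 2.1 Quantile regression models

Fix $\tau\in(0,1)$, and let $\psi_\tau(t)=\tau-\mathbf 1\{t\le0\}$ and $\rho_\tau(t)=t\psi_\tau(t)$. For a law $P$ of $(X,Y)\in\mathbb R^p\times\mathbb R$, define
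$$
\mathcal R_P(\beta)=\mathbb E_P\{\rho_\tau(Y-X^\top\beta)-\rho_\tau(Y)\},\qquad g_P(\beta)=-\mathbb E_P\{X\psi_\tau(Y-X^\top\beta)\}.
$$
The score $g_P$ is a subgradient of the convex risk $\mathcal R_P$.

The target sample consists of $n_0$ independent draws from $P_0$. Independently of it, laws $P_1,\dots,P_K$ are drawn independently from an unknown population $G$, and source $k$ supplies $m$ independent draws from $P_k$. For $m=1$, the source data form one sample from a mixture. Throughout, $1\le s\le p$, $\alpha\in(0,1]$, $h\in[0,1]$, and $\Lambda\ge1$ is a known constant.

**Definition 1.** A convex function $F$ is *$h$-regular at $\beta^*$* if $\nabla F$ is $\Lambda$-Lipschitz and
$$
F(\beta)-F(\beta^*)\ge\|\beta-\beta^*\|^2/(2\Lambda)-\Lambda h^2\qquad\text{whenever }\|\beta\|\le3.
$$

The usual conditions make $\mathcal R_P$ $0$-regular at a bounded $\beta^*$ for large $\Lambda$. They are as follows: the conditional $\tau$-quantile is $X^\top\beta^*$; the conditional density is bounded above, and bounded below within distance one of that quantile; and $X$ has a well-conditioned second-moment matrix and bounded directional fourth moments. Indeed, the identity of Knight (1998) then bounds the excess risk below by $c\,\mathbb E[\{X^\top(\beta-\beta^*)\}^2\wedge1]$, and the Paley–Zygmund inequality applies.

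**Assumption 1 (target).** $\|\beta^{(0)}\|_0\le s$, $\|\beta^{(0)}\|\le1$, $\mathbb E_{P_0}XX^\top\preceq\Lambda I$, and $\mathcal R_{P_0}$ is $0$-regular at $\beta^{(0)}$.

**Assumption 2 (arbitrary sources).** $\mathbb E_PXX^\top\preceq\Lambda I$ for $G$-almost every $P$. There are unknown weights $0\le\omega(P)\le1/\alpha$ with $\int\omega\,dG=1$ such that the risk of $\bar P=\int\omega(P)P\,dG(P)$ is $h$-regular at $\beta^{(0)}$.

**Assumption 3 (Gaussian linear sources).** Under $G$-almost every $P$, we have $Y=X^\top\beta_P+\varepsilon$, where $X\sim N(0,\Sigma)$ is independent of $\varepsilon$ and $\mathbb E_P\cos(\varepsilon/\Lambda)\ge1/\Lambda$. The common matrix $\Sigma$ is unknown, with eigenvalues in $[1/\Lambda,\Lambda]$. Moreover, $G(\|\beta_P-\beta^{(0)}\|\le h)\ge\alpha$.

We call Assumptions 1 and 2 *Model A*, and Assumptions 1 and 3 *Model G*.

Assumption 2 says that bounded importance weights exist under which the source risk nearly identifies $\beta^{(0)}$. It holds, after doubling $\Lambda$, if a fraction $\alpha$ of the sources have risks that are $0$-regular at points within $h$ of $\beta^{(0)}$. In Assumption 3, the cosine condition holds for large $\Lambda$ if the errors are uniformly tight. The coefficients $\beta_P$ need not be bounded, sparse or separated.

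### 2.2 Moments of the source scores

We do not estimate the weights. We use instead that the score of the check loss satisfies $\|g_P(\beta)\|\le\sqrt\Lambda$, whatever the responses are. The population of source scores can therefore have large moments in only a few directions.

In Model A, take $2j\le m$ observations from one source and set
$$
U_j(\beta,u)=\prod_{i=1}^{2j}(u^\top X_i)\,\psi_\tau(Y_i-X_i^\top\beta).\tag{2.1}
$$
In Model G, take one observation $(X,Y)$ and a covariate vector $X'$ from another source, and set
$$
U_j(\beta,u)=(-\Lambda^2)^j\cos\{(Y-X^\top\beta)/\Lambda\}\,\mathrm{Re}\,(u^\top X+\mathrm i\,u^\top X')^{2j}.\tag{2.2}
$$
Products of scores within a source go back to Kong et al. (2020) and Jain et al. (2023). Fourier weights are used for related mixture problems by Cai and Jin (2010) and Chen et al. (2020).

Call an order $j$ *admissible* if $2j\le m$ in Model A. Every order is admissible in Model G. Write $M_j(\beta,u)=\mathbb EU_j(\beta,u)$.

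**Theorem 1.** *In either model there is a convex function $F$, $h$-regular at $\beta^{(0)}$ with $2\Lambda$ in place of $\Lambda$, with the following property. For each admissible $j\ge1$ and $\|\beta\|\le3$, there is a nonnegative measure $H$ on $\mathbb R^p$ such that, for all $u$,*
$$
M_j(\beta,u)=\int(u^\top z)^{2j}dH(z),\qquad\int\|z\|^{2j}dH(z)\le C,\qquad\mathbb EU_j^2\le C\|u\|^{4j},
$$
$$
\alpha\{u^\top\nabla F(\beta)\}^{2j}\le C\,M_j(\beta,u).\tag{2.3}
$$
*The constant depends only on $\Lambda$ and $j$.*

By (2.3), two directions $v,v'$ with small $M_j(\beta,v-v')$ are nearly equally good for decreasing the unknown function $F$. It suffices to keep one of them.

### 2.3 Sample-level transfer with unknown weights

Define the effective dimensions
$$
d_0(r)=d_0,\qquad d_j(r)=s\log\Big\{1+\frac{p\wedge(\alpha^{-1/j}r^{-2})}{s}\Big\},\quad j\ge1.
$$
They are nonincreasing in $j$ and $r$, and at least $\log2$ for $r\le1$.

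We estimate expectations by the median of means (see Lugosi and Mendelson, 2019). Consider $n$ independent copies of a variable with variance at most $\sigma^2$, and a precision $\epsilon\le\sigma$. With blocks of size $\lceil4\sigma^2/\epsilon^2\rceil$, the inequalities of Chebyshev and Hoeffding show that the error exceeds $\epsilon$ with probability at most
$$
2\exp\{-n\epsilon^2/(40\sigma^2)\}.\tag{2.4}
$$

Let $\eta$ be a small constant, $C_1$ a large constant, and $T=\lceil\eta^{-2}\rceil$. Let $V_0$ be a minimal $\eta$-net of $\{v:\|v\|_0\le2s,\ \|v\|\le1\}$, contained in that set.

> **Algorithm 1.** *Input:* $s$, $\alpha$, an admissible order $\ell\ge0$ and an accuracy $r\le1$.
>
> Start from $\check\beta=0$. For $R=1,1/2,1/4,\dots$, as long as $R>r$, do the following.
>
> 1. **Sample splitting.** Take $\lfloor n_0r/(2R)\rfloor$ unused target observations. If $\ell=0$, set $\mathcal L_T=\check\beta+RV_0$ and go to Step 4. Otherwise divide $\lfloor Kr/(2R)\rfloor$ unused sources equally into folds $(t,j)$, $t\le T$, $j\le\ell$. Set $\mathcal L_0=\{\check\beta\}$, and perform Steps 2 and 3 for $t=1,\dots,T$.
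> 2. **Thinning.** For each $\beta\in\mathcal L_{t-1}$ and $j=1,\dots,\ell$, use fold $(t,j)$ to estimate $M_j(\beta,v-v')$ for $v,v'\in V_{j-1}$ with precision $\epsilon_j=\alpha(\eta R)^{2j}$. Let $V_j$ be a maximal subset of $V_{j-1}$ in which all pairwise estimates exceed $2\epsilon_j$. If $\log|V_\ell|>C_1d_\ell(R)$, replace $V_\ell$ by $\{0\}$.
> 3. **Branching.** Let $\mathcal L_t$ consist of all points $(1-\eta)\beta+\eta(\check\beta+Rv)$, where $\beta\in\mathcal L_{t-1}$ and $v$ is in the set $V_\ell$ computed at $\beta$.
> 4. **Selection.** Use the target observations to estimate $\mathcal R_{P_0}(\beta)-\mathcal R_{P_0}(\check\beta)$ for $\beta\in\mathcal L_T$ with precision $\eta R^2$. Choose a minimizer $\tilde\beta$. Keep its $s$ entries of largest magnitude to form the new $\check\beta$.
>
> *Output:* $\hat\beta=\check\beta$.

The fractions $r/(2R)$ sum to less than one, so the data are not exhausted. Step 3 runs the method of Frank and Wolfe (1956) along every surviving direction. The target sample only chooses among candidates, so its Hessian need not resemble that of the sources. The size of $V_0$ makes the running time exponential in $d_0$.

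## 3 Theoretical Analysis

Let $a_\ell$ and $b_\ell$ be the unique positive solutions of
$$
n_0a_\ell^2=d_\ell(a_\ell)\quad(\ell\ge0),\qquad K\alpha^2b_\ell^{4\ell}=d_{\ell-1}(b_\ell)\quad(\ell\ge1).
$$
Thus $a_\ell$ is the accuracy that the target sample can reach once $\ell$ even moments are known. Similarly, $b_\ell$ is the accuracy at which the sources can estimate the moment of order $2\ell$. Put
$$
r_0=a_0,\qquad r_\ell=\max\{h,a_\ell,b_1,\dots,b_\ell\},\qquad r_L^*=\min\{1,r_0,\dots,r_L\}.
$$

### 3.1 The error bound

The following lemma explains why thinning removes the dimension.

**Lemma 1.** *Let $q\ge2$ be even, let $H$ be a nonnegative measure with $\int\|z\|^qdH\le1$, and put $\|u\|_H=\{\int(u^\top z)^qdH\}^{1/q}$. Let $V$ be a finite set of $s$-sparse vectors in the unit ball whose pairwise $\|\cdot\|_H$-distances exceed $\delta\in(0,1]$. Then*
$$
\log|V|\le C_q\,s\log\{1+1/(s\delta^2)\}.
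$$

This is a sparse form of the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). Its proof uses a heavy-tailed reference measure, an idea taken from Dalalyan and Tsybakov (2012). Diakonikolas and Kane (2020) also obtain small covers from higher moments, for mixtures with a bounded number of components.

**Theorem 2.** *Consider Model A or G and an admissible $\ell\ge0$. There are constants $\eta,C_1,A$, depending only on $\Lambda$ and $\ell$, such that for $Ar_\ell\le r\le1$ Algorithm 1 satisfies*
$$
\mathbb P(\|\hat\beta-\beta^{(0)}\|>r)\le\exp\{-3d_\ell(r)\}\le1/8.
$$

Since $d_\ell(r)\le\alpha^{-1/\ell}r^{-2}$, error $r\ge Ch$ is achieved for $\ell\ge1$ as soon as
$$
n_0\ge\frac{C}{\alpha^{1/\ell}r^4},\qquad K\ge\frac{Cd_0}{\alpha^2r^4}+\max_{2\le j\le\ell}\frac{C}{\alpha^{2+1/(j-1)}r^{4j+2}},
$$
where the maximum is absent for $\ell=1$. Only the second moment has to be estimated in the ambient dimension.

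### 3.2 The minimax rate

Let $\mathfrak M_{\rm A}$ be the infimum of those $r$ for which some estimator has $\mathbb P(\|\hat\beta-\beta^{(0)}\|>r)\le1/4$ throughout Model A. Define $\mathfrak M_{\rm G}$ in the same way. In this subsection we fix integers $m,D\ge1$, a number $\bar\alpha<1$, and $\Lambda\ge\Lambda_0(\tau)$ for a sufficiently large $\Lambda_0(\tau)$. Constants may depend on these quantities, on $\tau$ and on $\ell$.

**Theorem 3.** *Suppose that $\alpha\le\bar\alpha$.*

*(i) Both $\mathfrak M_{\rm A}$ and $\mathfrak M_{\rm G}$ are at least $c(h\wedge a_0)$. For each fixed $\ell\ge1$, both are also at least $c\min\{1,a_{\ell-1},b_\ell\}$.*

*(ii) If $n_0\ge3$ and $K\le n_0^D$, then $\mathfrak M_{\rm A}\ge c\min\{a_{\lfloor m/2\rfloor},(\log n_0)^{-1/2}\}$.*

The hard instances have standard Gaussian covariates in every domain. Except in the bound involving $h$, a fraction $\alpha$ of their sources has exactly the target law. The proof uses moment matching, in the tradition of Lepski et al. (1999). It hides the transferable sources in an isotropic cloud of coefficients, and lowers the error variances to conceal the radius of the cloud.

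We can now state the main result.

**Theorem 4.** *Suppose that $\alpha\le\bar\alpha$, $n_0\ge3$ and $K\le n_0^D$. With $L=\lfloor m/2\rfloor$,*
$$
c\{r_L^*\wedge(\log n_0)^{-1/2}\}\le\mathfrak M_{\rm A}\le Cr_L^*,\qquad cr_D^*\le\mathfrak M_{\rm G}\le Cr_D^*.
$$

**Corollary 1.** *We have $a_0^2=d_0/n_0$ and $b_1^2=\alpha^{-1}(d_0/K)^{1/2}$. For $\ell\ge1$,*
$$
a_\ell^2\asymp\frac s{n_0}\log\Big\{1+\frac{p\wedge(n_0\alpha^{-1/\ell})^{1/2}}s\Big\}.
$$
*If $s=p$ and $\ell\ge2$, then*
$$
b_\ell^2\asymp\Big(\frac p{K\alpha^2}\Big)^{1/(2\ell)}\wedge\Big(\frac{\alpha^{-1/(\ell-1)}}{K\alpha^2}\Big)^{1/(2\ell+1)}.
$$
*If $\alpha$ is bounded away from zero and $L\ge1$, then $(r_L^*)^2$ has the order of (1.1), truncated at one.*

**Table 1.** Squared rates for $s=p$ and $h=0$, under the conditions of Theorem 4 and when the rate is at most $1/\log n_0$.

| Setting | Squared $\ell_2$ rate |
|---|---|
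| Target only | $p/n_0$ |
| Model A, $m=1$ | $p/n_0$ |
| Model A, $m=2,3$ | $(p/n_0)\wedge\{\alpha^{-1}(p/K)^{1/2}+(\alpha n_0)^{-1/2}\}$ |
| Model A, $L\ge1$, and $b_1,\dots,b_L\le a_L$ | $(p/n_0)\wedge(\alpha^{1/L}n_0)^{-1/2}$ |
| Model G, $m=1$, constant $\alpha$ | $(p/n_0)\wedge\{(p/K)^{1/2}+n_0^{-1/2}\}$ |

**Remark 1.** An oracle that identifies a fraction $\alpha$ of sources with law $P_0$ attains squared error $d_0/(n_0+\alpha K)$. Theorem 3(i) with $\ell=1$ gives the lower bound
$$
c\min\{1,\ d_0/n_0,\ \alpha^{-1}(d_0/K)^{1/2}\}.
$$
Its ratio to the oracle rate diverges whenever $\alpha K\gg n_0+d_0$. So the oracle rate is unattainable whenever it is both consistent and much faster than the target-only rate.

**Remark 2.** The intermediate phases do occur. In Model A, take $m=4$, $s=p=n_0$, $h=0$, $\alpha=n_0^{-1/2}$ and $K=n_0^x$ with $x>2$. The target sample alone is inconsistent. The squared minimax rate is $n_0^{-e(x)}$, where
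$$
e(x)=\begin{cases}(x-2)/2,&2<x\le5/2,\\ 1/4,&5/2\le x\le11/4,\\ (2x-3)/10,&11/4\le x\le27/8,\\ 3/8,&x\ge27/8.\end{cases}
$$

### 3.3 Adaptation and computation

**Theorem 5.** *Consider Model A or G with $n_0\ge3$ and $K\le n_0^D$, and fix an admissible $L$. There is an estimator that does not use $s$, $\alpha$ or $h$ and satisfies, with probability at least $3/4$,*
$$
\|\hat\beta-\beta^{(0)}\|^2\le C\{(r_L^*)^2+n_0^{-1}\log\log n_0\}.
$$
*The second term can be dropped if $p\ge\log n_0$.*

**Theorem 6.** *Consider Model A with $1\le\ell\le m/2$. Suppose also that $\mathbb E_{P_0}(u^\top X)^{2\ell}\le\Lambda^\ell\|u\|^{2\ell}$ for all $u$, and that $\sup_{\|\beta\|\le1}\|g_{\bar P}(\beta)-g_{P_0}(\beta)\|\le h$. If $n_0\ge C$ and $K\ge Cp^{4\ell}\log^2n_0$, then an estimator computed from $O(\log n_0)$ semidefinite programs of size $p^{O(\ell)}$ satisfies, with probability at least $3/4$,*
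$$
\|\hat\beta-\beta^{(0)}\|^2\le C\{h^2+(\alpha^{1/\ell}n_0)^{-1/2}\}.
$$

The last term has the order of $a_\ell^2$ when $s\ge(n_0\alpha^{-1/\ell})^{1/2}$. The estimator follows the gradient-denoising scheme of Jain et al. (2023), with their subspace replaced by a sum-of-squares constraint. Diakonikolas et al. (2025) use such constraints for list decoding. We do not know whether the full rate $r_L^*$ can be attained in polynomial time.

# Supplementary Material

Section S1 proves the moment identities, and Section S2 the upper bound. Section S3 proves the lower bounds. Section S4 combines the two, and Section S5 treats adaptation and computation.

## S1 Proof of Theorem 1

**Model A.** Given $P$, the factors in (2.1) are independent. Each has mean $-u^\top g_P(\beta)$ and second moment at most $\Lambda\|u\|^2$. This proves the bound on $\mathbb EU_j^2$ and gives
$$
M_j(\beta,u)=\int\{u^\top g_P(\beta)\}^{2j}dG(P).
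$$
Let $H$ be the law of $g_P(\beta)$ under $G$. By Cauchy–Schwarz, it is supported in the ball of radius $\sqrt\Lambda$.

Take $F=\mathcal R_{\bar P}$. It is differentiable, so $\nabla F=g_{\bar P}=\int\omega g_P\,dG$. Jensen's inequality yields
$$
(u^\top\nabla F)^{2j}\le\int\omega\,(u^\top g_P)^{2j}dG\le M_j/\alpha.
$$

**Model G.** Put $\delta=\beta_P-\beta$ and $t=1/\Lambda$. For real $x$ and either sign,
$$
\mathbb E\exp\{\mathrm itX^\top\delta+x(u^\top X\pm\mathrm iu^\top X')\}=\exp\{-t^2\delta^\top\Sigma\delta/2+\mathrm ixt\,u^\top\Sigma\delta\}.
$$
Differentiate $2j$ times at $x=0$ and average over the two signs. Then multiply by $\mathbb E_Pe^{\mathrm it\varepsilon}$ and take real parts. This gives
$$
\mathbb E(U_j\mid P)=w_P\,(u^\top\Sigma\delta)^{2j},\qquad w_P=\mathbb E_P\cos(t\varepsilon)\,e^{-t^2\delta^\top\Sigma\delta/2}\ge0.
$$
Let $H$ be the image of the measure $w_P\,dG(P)$ under $P\mapsto\Sigma\delta$. The exponential factor gives $w_P\|\Sigma\delta\|^{2j}\le C$. The bound on $\mathbb EU_j^2$ follows from Gaussian moments.

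Let $S=\{P:\|\beta_P-\beta^{(0)}\|\le h\}$ and $\bar\beta=\mathbb E_G(\beta_P\mid S)$. Take $F(\beta)=(\beta-\bar\beta)^\top\Sigma(\beta-\bar\beta)/2$. Since $\|\bar\beta-\beta^{(0)}\|\le h$, this function has the required regularity. On $S$ we have $\|\delta\|\le5$, so $w_P\ge c$. By Jensen's inequality,
$$
M_j\ge c\alpha\,\mathbb E_G\{(u^\top\Sigma\delta)^{2j}\mid S\}\ge c\alpha(u^\top\nabla F)^{2j}.\qquad\square
$$

## S2 Proofs of Lemma 1 and Theorem 2

### S2.1 Proof of Lemma 1

Let $\zeta\in\mathbb R^p$ have independent coordinates with density proportional to $(1+x^2)^{-q}$. They are symmetric and have finite $q$th moments. The inequalities of Khintchine and Minkowski give $\mathbb E(\zeta^\top z)^q\le B^q\|z\|^q$, where $B\ge1$ depends only on $q$. Hence $\mathbb E\|\zeta\|_H\le B$.

Put $\sigma=\delta/(4B)$. With probability at least $1/2$ we have $\|\sigma\zeta\|_H\le\delta/2$. On that event, any $v\in V$ is recovered from $v+\sigma\zeta$ as the nearest element of $V$.

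By symmetry and the concavity of the logarithm, the Kullback–Leibler divergence of the law of $\zeta_1+x$ from that of $\zeta_1$ is
$$
q\,\mathbb E\log\frac{1+(\zeta_1+x)^2}{1+\zeta_1^2}\le q\,\mathbb E\log\frac{1+\zeta_1^2+x^2}{1+\zeta_1^2}\le q\log(1+x^2).
$$
Sum over the at most $s$ nonzero coordinates of $v$ and use concavity again. The divergence of the law of $v+\sigma\zeta$ from that of $\sigma\zeta$ is then at most $qs\log\{1+1/(s\sigma^2)\}$. Fano's inequality gives
$$
\tfrac12\log|V|\le\log2+qs\log\{1+1/(s\sigma^2)\}.
$$
The lemma follows because $s\log\{1+1/(s\delta^2)\}\ge\log2$. $\square$

### S2.2 Proof of Theorem 2

Here $C$ does not depend on $\eta$ or $A$. The constants $C_\eta$ and $c_\eta$ may depend on $\eta$, but not on $A$. We take $A\ge1/\eta$. Since $r\ge Ar_\ell$,
$$
n_0r^2\ge A^2d_\ell(r),\qquad K\alpha^2r^{4j}\ge A^2d_{j-1}(r)\quad(1\le j\le\ell),\tag{S.1}
$$
and $h\le\eta r$ if $\ell\ge1$. For large $A$ all folds are large, so rounding their sizes affects only constants. Counting supports gives $\log|V_0|\le C_\eta d_0$.

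Suppose that a round starts with an $s$-sparse $\check\beta$ satisfying $\|\check\beta-\beta^{(0)}\|\le R$. This is true for $R=1$. We show that the round halves the bound.

All candidates lie within $R$ of $\check\beta$, so they have norm at most 3. There is $v^\circ\in V_0$ such that $\beta^\circ=\check\beta+Rv^\circ$ satisfies $\|\beta^\circ-\beta^{(0)}\|\le\eta R$. If $\ell=0$, put $\beta_T=\beta^\circ$ and go to Step 3.

**Step 1: thinning.** Fix $\beta\in\mathcal L_{t-1}$, and suppose that all estimates computed at $\beta$ achieve their precision. Distinct $v,v'\in V_j$ then satisfy $M_j(\beta,v-v')>\alpha(\eta R)^{2j}$. By Theorem 1, we may apply Lemma 1 with sparsity $2s$ and $\delta=c\alpha^{1/(2j)}\eta R$. Together with $V_j\subseteq V_0$, this gives
$$
\log|V_j|\le C_\eta d_j(R).\tag{S.2}
$$
Take $C_1$ to be this constant, so that $V_\ell$ is not replaced.

By maximality, every $v\in V_{j-1}$ has some $v'\in V_j$ with $M_j(\beta,v-v')\le3\epsilon_j$. Then $|(v-v')^\top\nabla F(\beta)|\le C\eta R$ by (2.3). Starting from $v^\circ$ and passing through the $\ell$ stages, we find $v\in V_\ell$ with
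$$
|(v-v^\circ)^\top\nabla F(\beta)|\le C\eta R.\tag{S.3}
$$

**Step 2: descent.** Normalize $F(\beta^{(0)})=0$. Move from $\beta^{(0)}$ a distance $x\le1$ against the gradient. Regularity and smoothness give $x\|\nabla F(\beta^{(0)})\|\le2\Lambda h^2+\Lambda x^2$. Taking $x=h$, or $x\to0$ if $h=0$, shows that $\|\nabla F(\beta^{(0)})\|\le Ch$. Hence
$$
F(\check\beta)\le CR^2,\qquad F(\beta^\circ)\le C\eta^2R^2.
$$

Follow the path $\beta_0=\check\beta$, $\beta_t=(1-\eta)\beta_{t-1}+\eta(\check\beta+Rv)$, where $v$ satisfies (S.3) at $\beta_{t-1}$. Each step has length at most $2\eta R$. By smoothness, (S.3) and convexity,
$$
\begin{aligned}F(\beta_t)&\le F(\beta_{t-1})+\eta\nabla F(\beta_{t-1})^\top(\beta^\circ-\beta_{t-1})+C\eta^2R^2\\&\le(1-\eta)F(\beta_{t-1})+\eta F(\beta^\circ)+C\eta^2R^2.\end{aligned}
$$
Since $(1-\eta)^T\le\eta$, we get $F(\beta_T)\le C\eta R^2$. Regularity now gives $\|\beta_T-\beta^{(0)}\|^2\le C\eta R^2$.

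**Step 3: selection.** Suppose that the target estimates achieve their precision. By Assumption 1,
$$
\frac{\|\tilde\beta-\beta^{(0)}\|^2}{2\Lambda}\le\mathcal R_{P_0}(\beta_T)-\mathcal R_{P_0}(\beta^{(0)})+2\eta R^2\le C\eta R^2.
$$
Fix $\eta$ so small that this implies $\|\tilde\beta-\beta^{(0)}\|\le R/4$. Thresholding replaces $\tilde\beta$ by a nearest $s$-sparse vector, so it at most doubles the error. The new $\check\beta$ is within $R/2$ of $\beta^{(0)}$.

**Step 4: probability.** We needed accurate source estimates only along the path. The point $\beta_{t-1}$ and the set $V_{j-1}$ are determined before fold $(t,j)$ is used. By (2.4) and (S.2), the conditional probability of a first failure in this fold is at most
$$
2\exp\{C_\eta d_{j-1}(R)-c_\eta(Kr/R)\alpha^2R^{4j}\}.
$$
By (S.1), $(Kr/R)\alpha^2R^{4j}\ge A^2(R/r)d_{j-1}(r)$.

By construction, $\log|\mathcal L_T|\le C_\eta d_\ell(R)$. Each target loss difference has variance at most $\Lambda R^2$. So the selection fails with probability at most
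$$
2\exp\{C_\eta d_\ell(R)-c_\eta n_0rR\},\qquad\text{where } n_0rR\ge A^2(R/r)d_\ell(r).
$$

For large $A$, the whole round fails with probability at most $\exp\{-A(R/r)d_\ell(r)\}$. The sum over dyadic $R>r$ is at most $\exp\{-3d_\ell(r)\}$. The last round has $R/2\le r$, which completes the proof. $\square$

## S3 Proof of Theorem 3

### S3.1 Preliminaries

For every $k\le p$ there is a set $\mathcal U\subset\mathbb R^k$ of at least two $s$-sparse unit vectors, with pairwise distances at least $1/2$, such that
$$
\log|\mathcal U|\ge cs\log(1+k/s).
$$
For $k\le8s$, pack the sphere in dimension $s\wedge k$. For $k>8s$, use the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10). It provides $\exp\{cs\log(k/s)\}$ binary vectors of weight $s$ with Hamming distances at least $s/2$. We identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^p$.

We use Fano's inequality in the following form. Suppose that, for some law $\mathbb Q$,
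$$
\max_{u\in\mathcal U}\mathrm{KL}(\mathbb P_u\,\|\,\mathbb Q)\le0.1\log|\mathcal U|.\tag{S.4}
$$
Then every test for $u$ errs with average probability at least $0.3$. Indeed, by data processing, the left side is at least the binary divergence between the average success probability and $1/|\mathcal U|$. At success probability $0.7$, that divergence already exceeds $0.1\log|\mathcal U|$. If the target coefficient under $\mathbb P_u$ is $\varrho u$, it follows that the minimax radius is at least $\varrho/4$.

Let $P_{\theta,w}$ be the law of $X\sim N(0,I_p)$ and $Y=X^\top\theta+\varepsilon$, with independent $\varepsilon\sim N(0,1-w)$ and $0\le w\le1/2$. In part (i), we subtract the standard normal $\tau$-quantile from every response. This changes no divergence, so we suppress it. For $\Lambda\ge\Lambda_0(\tau)$, the shifted laws satisfy the cosine condition, and the risk of the shifted $P_{\theta,0}$ is $0$-regular at $\theta$ when $\|\theta\|\le1$.

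Below, $c_0$ is a small constant chosen last. The constants $C$ do not depend on it.

For the bound involving $h$, take $k=p$, $\varrho=c_0(h\wedge a_0)$ and target $P_{\varrho u,0}$. Let every source be $P_{0,0}$. This instance belongs to both models. Its divergence from the instance with zero target coefficient is $n_0\varrho^2/2\le c_0^2d_0/2$, so (S.4) holds.

### S3.2 The source populations

Fix $\ell\ge1$, an integer $J\ge2\ell$ and a number $0<r\le1\wedge a_{\ell-1}$. Put
$$
\gamma=(1-\bar\alpha)/3,\qquad\varrho=c_0r,\qquad\varrho'=\gamma^{-1/(2\ell-1)}\varrho.
$$
If $\ell=1$, let $k=p$ and $\nu=0$. If $\ell\ge2$, let
$$
k=\lfloor p\wedge(\alpha^{-1/(\ell-1)}r^{-2})\rfloor,\qquad\nu=c_0\alpha^{1/(\ell-1)}r^2.
$$
In both cases,
$$
\nu k\le c_0,\qquad\nu^\ell\le c_0\alpha r^{2\ell},\qquad\log|\mathcal U|\ge c\,d_{\ell-1}(r)\ge c\,n_0r^2.\tag{S.5}
$$

Consider the signed measure
$$
\Delta=\alpha\{\delta_\varrho+\gamma\delta_{-\varrho'}-(1+\gamma)\delta_0\}.
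$$
Its moments of orders $0$ and $2\ell-1$ vanish. For $1\le n\le2\ell-2$,
$$
\Big|\int(t/\sqrt\nu)^n\,d\Delta\Big|\le2c_0^{n/2}\alpha^{1-n/(2\ell-2)}\le2\sqrt{c_0}.
$$
Polynomials of degree less than $2\ell$ on $[-1,1]$ correspond linearly and bijectively to their first $2\ell$ moments. So for $\ell\ge2$ there is a signed measure $\tilde\Delta$ on $[-\sqrt\nu,\sqrt\nu]$ with the same moments as $\Delta$ up to order $2\ell-1$, whose density is at most $C\sqrt{c_0/\nu}$ in absolute value. For $\ell=1$, take $\tilde\Delta=0$.

The reference population $G_0$ has the following layers.

- Layer $0$ has mass $1-2\gamma$ at $P_{0,0}$.
- For $j=1,\dots,J$, layer $j$ has mass $\gamma/J$ on $P_{\theta,j\nu k}$ with $\theta\sim N(0,j\nu I_k)$.
- An extra layer has mass $\gamma$ on $P_{\theta,0}$ with $\theta\sim N(0,J\nu I_k)$.

For $u\in\mathcal U$, write $\theta=tu+\theta_\perp$. Define $G_u$ by changing only the measure governing $t$. In layer $0$, add $\Delta$ to $(1-2\gamma)\delta_0$. In layer $j$, add $(-1)^j\binom Jj\tilde\Delta$ to $(\gamma/J)N(0,j\nu)$, and keep $\theta_\perp$ independent of $t$ with its original law.

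The added measures have total mass zero. Layer $0$ stays nonnegative because $(1+\gamma)\alpha\le1-2\gamma$. The other layers stay nonnegative for small $c_0$, by the density bound on $\tilde\Delta$. Thus $G_u$ is a probability measure.

It puts mass at least $\alpha$ on $P_{\varrho u,0}$, which we take as the target. The instance belongs to Model G. It also belongs to Model A, with $\omega$ proportional to the indicator of the target law.

### S3.3 The divergence and part (i)

Let $\mathbf X$ be the $m\times k$ design of one source. Put
$$
Z=\mathbf Xu,\qquad W=\mathbf X(I_k-uu^\top)\mathbf X^\top-kI_m.
$$
Let $\phi(t,w)$ be the density of $N(tZ,I_m+wW)$. In layer $j$, given $t$ and $\mathbf X$, the responses have density $\phi(t,j\nu)$. If $q_u$ and $q_0$ are their conditional densities under $G_u$ and $G_0$, then $q_u-q_0=\Xi_1+\Xi_2$, where
$$
\Xi_1=\int\phi(t,0)\,d(\Delta-\tilde\Delta)(t),\qquad\Xi_2=\int\sum_{j=0}^J(-1)^j\binom Jj\phi(t,j\nu)\,d\tilde\Delta(t).
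$$
We bound these in the norm $\|f\|_*^2=\mathbb E_{\mathbf X}\int f^2/q_0\,dy$.

Let $0\le w\le J\nu$, $\Gamma=I_m+wW$ and $\Omega=I_m+J\nu\mathbf X\mathbf X^\top$. For small $c_0$, we have $I_m/2\preceq\Gamma\preceq\Omega$. Put $x=\Gamma^{-1/2}(y-tZ)$. Any partial derivative $\partial_y^n\phi$ of fixed order is bounded in absolute value by $Ce^{-0.4\|x\|^2}$. The extra layer gives
$$
1/q_0\le C(\det\Omega)^{1/2}e^{y^\top\Omega^{-1}y/2}\le C(\det\Omega)^{1/2}e^{0.75\|x\|^2+3t^2\|Z\|^2}.
$$
Consequently,
$$
\int(\partial_y^n\phi)^2/q_0\,dy\le C\det\Omega\;e^{3t^2\|Z\|^2}.
$$

Acting on $\phi$, we have $\partial_t=-Z^\top\nabla_y$ and $\partial_w=\frac12\sum_{i,i'}W_{ii'}\partial_{y_i}\partial_{y_{i'}}$. All fixed moments of $\det\Omega$ are bounded, because $\nu k\le1$. The same is true of $\|W\|/\sqrt k$, because the entries of $W$ are, up to a bounded shift, sums of $k-1$ independent centered products of Gaussians. For $|t|\le\varrho'\vee\sqrt\nu$ and small $c_0$, Cauchy–Schwarz therefore gives
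$$
\|\partial_t^{2\ell}\phi(t,0)\|_*\le C,\qquad\|\partial_w^J\phi(t,w)\|_*\le Ck^{J/2}.
$$

The measure $\Delta-\tilde\Delta$ annihilates polynomials of degree less than $2\ell$. By Taylor's formula with integral remainder and (S.5),
$$
\|\Xi_1\|_*\le C\int t^{2\ell}\,d(|\Delta|+|\tilde\Delta|)\le C(\alpha\varrho^{2\ell}+\nu^\ell)\le Cc_0\alpha r^{2\ell}.
$$
The sum in $\Xi_2$ is a $J$th finite difference. Up to sign, it is the integral of $\partial_w^J\phi(t,w_1+\dots+w_J)$ over $[0,\nu]^J$. Hence
$$
\|\Xi_2\|_*\le C\nu^Jk^{J/2}\le C\nu^{J/2}\le Cc_0\alpha r^{2\ell}.\tag{S.6}
$$

So the $\chi^2$ divergence of one source is at most $Cc_0^2\alpha^2r^{4\ell}$, and this also bounds its Kullback–Leibler divergence. Take $J=2\ell$ and $r=\min\{1,a_{\ell-1},b_\ell\}$. Let $\mathbb Q$ have target $P_{0,0}$ and population $G_0$. Then
$$
\mathrm{KL}(\mathbb P_u\,\|\,\mathbb Q)\le Cc_0^2(n_0r^2+K\alpha^2r^{4\ell})\le Cc_0^2d_{\ell-1}(r).
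$$
For small $c_0$, (S.5) gives (S.4). This proves part (i).

### S3.4 Part (ii)

Let $L=\lfloor m/2\rfloor$. Use the construction of Section S3.2, without shifting the responses, with
$$
\ell=L+1,\qquad J=\max\{2\ell,4D\},\qquad r=a_L\wedge(\log n_0)^{-1/2}.
$$
Note that $m\le2\ell-1$. If $L\ge1$, then $n_0r^2\le d_L(r)\le\alpha^{-1/L}r^{-2}$, which implies
$$
\nu\le c_0n_0^{-1/2}.\tag{S.7}
$$
For $L=0$ this is trivial. We now change the responses so that the likelihood of a source is locally a polynomial of degree $m$ in $t$.

**An affine family of densities.** Put $\kappa=\{\tau\wedge(1-\tau)\}/4$. For $|\mu|\le1$, let
$$
f_\mu=\kappa\mathbf 1_{[-2,2]}+(\tau-2\kappa-\kappa\mu)\mathbf 1_{[-3,-2)}+(1-\tau-2\kappa+\kappa\mu)\mathbf 1_{(2,3]}.
$$
For $|\mu|>1$, let $f_\mu=f_0(\cdot-\mu)$. The density $f_\mu$ has $\tau$-quantile $\mu$, is at most one, and equals $\kappa$ on $[\mu-1,\mu+1]$. On $[-1,1]$, the map $\mu\mapsto f_\mu$ is affine and $\chi^2(f_\mu\,\|\,f_0)\le\mu^2$.

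Let $\tilde P_\theta$ be the law with $X\sim N(0,I_p)$ and conditional response density $f_{X^\top\theta}$. For $\|\theta\|\le1$ and $\Lambda\ge\Lambda_0(\tau)$, its risk is $0$-regular at $\theta$.

**A transformation of the responses.** Let $\xi\sim N(0,1)$, and let $\mathrm{He}_n$ be the Hermite polynomials. These are linearly independent on $[-1,1]$. So there are $\lambda\in(0,1)$ and a function $\pi:\mathbb R\to[-1,1]$, polynomial on $[-1,1]$ and zero elsewhere, with
$$
\mathbb E\{\pi(\xi)\mathrm{He}_n(\xi)\}=\lambda\mathbf 1\{n=1\},\qquad0\le n<J.
$$
The function $\bar\pi(\mu)=\mathbb E\pi(\mu+\xi)$ has $n$th derivative $\mathbb E\{\pi(\mu+\xi)\mathrm{He}_n(\xi)\}$, which is bounded by $\sqrt{n!}$. Hence $|\bar\pi(\mu)-\lambda\mu|\le|\mu|^J$.

Let $\mathsf K$ be the Markov kernel that replaces each response $Y$ by an independent draw from $f_{\pi(Y)}$. It maps $N(\mu,1)$ to $f_{\bar\pi(\mu)}$.

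Modify $G_0$ and $G_u$ as follows. In layer $0$, replace $P_{tu,0}$ by $\tilde P_{\lambda tu}$. In every other layer, apply $\mathsf K$. The modified $G_0$ does not depend on $u$. With target $\tilde P_{\lambda\varrho u}$, the modified $G_u$ belongs to Model A.

**The sources carry almost no information.** Put
$$
\Pi(t)=\prod_{i=1}^mf_{\lambda tZ_i}(y_i),\qquad\Pi^\circ(t)=\prod_{i=1}^mf_{\bar\pi(tZ_i)}(y_i).
$$
The two modified conditional densities differ by
$$
\int\Pi\,d(\Delta-\tilde\Delta)+\int(\Pi-\Pi^\circ)\,d\tilde\Delta+\mathsf K\Xi_2.
$$

Consider the event $(\varrho'\vee\sqrt\nu)\max_i|Z_i|\le1$. On it, $\Pi$ is a polynomial of degree at most $m\le2\ell-1$ on the relevant interval of $t$, so the first integral vanishes. The second has $L^1(dy)$ norm at most $C\nu^{J/2}\sum_i|Z_i|^J$. Off this event, both integrals have $L^1(dy)$ norm at most $C$. The event fails with probability at most
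$$
2m\exp\{-1/(Cc_0r^2)\}\le2m\,n_0^{-1/(Cc_0)}.
$$
Finally, $\mathsf K$ contracts $L^1$. By Cauchy–Schwarz and (S.6), the expected $L^1(dy)$ norm of $\mathsf K\Xi_2$ is at most $C\nu^{J/2}$.

By (S.7), the total variation distance between the laws of all $K$ sources is therefore at most
$$
Cn_0^D\{c_0n_0^{-J/4}+n_0^{-1/(Cc_0)}\}\le0.01
$$
for small $c_0$.

**The target sample.** Clip the argument $\lambda\varrho u^\top X$ of $f$ to $[-1,1]$. By the same tail bound, this changes the law of the target sample by at most $0.01$ in total variation. The clipped sample has divergence at most $n_0\varrho^2$ from $\tilde P_0^{\otimes n_0}$.

So, up to total variation $0.02$, we have an experiment in which the sources do not depend on $u$ and (S.4) holds, by (S.5). Every test errs with probability at least $0.28>1/4$. Hence $\mathfrak M_{\rm A}\ge\lambda\varrho/4$. $\square$

## S4 Proofs of Theorem 4 and Corollary 1

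**Theorem 4.** The upper bounds follow from Theorem 2. When $Ar_\ell>1$, we use the estimator $0$.

For the lower bounds, take $L=\lfloor m/2\rfloor$ in Model A and $L=D$ in Model G. Let $0<r<r_L^*$, so that $r<1\wedge a_0$. If $r\le h$, Theorem 3(i) gives the bound $cr$.

Otherwise, let $\ell$ be the first index in $\{1,\dots,L\}$ with $b_\ell>r$. Set $\ell=L+1$ if there is none. Since $r<r_{\ell-1}$ while $h,b_1,\dots,b_{\ell-1}\le r$, we must have $a_{\ell-1}>r$. If $\ell\le L$, Theorem 3(i) again gives the bound $cr$. If $\ell=L+1$ in Model A, apply Theorem 3(ii).

It remains to treat $\ell=D+1$ in Model G. Here $n_0r^2<d_D(r)\le\alpha^{-1/D}r^{-2}$, so $r^{4D}\le1/(\alpha n_0^D)$. Consequently,
$$
K\alpha^2r^{4D+4}\le\alpha r^4\le n_0r^2<d_D(r).
$$
Thus $b_{D+1}>r$, and Theorem 3(i) applies once more. Let $r\uparrow r_L^*$. $\square$

**Corollary 1.** Since $d_\ell(r)$ is a minimum of two nonincreasing functions, each root is the minimum of two roots. Omit the truncation at $p$, and put $y=n_0a_\ell^2/s$ and $z=(n_0\alpha^{-1/\ell})^{1/2}/s$. The defining equation becomes $y(e^y-1)=z^2$. Because
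$$
(e^{y/2}-1)^2\le y(e^y-1)\le(e^y-1)^2,
$$
we get $\log(1+z)\le y\le2\log(1+z)$. This is the formula for $a_\ell$.

For $s=p$, we have $d_\ell(r)\asymp p\wedge(\alpha^{-1/\ell}r^{-2})$, which gives the formula for $b_\ell$. If $\alpha$ is bounded below, then $a_\ell\asymp a_1$ for all $\ell\ge1$. Hence $r_L^*\asymp r_1^*$, and (1.1) follows. $\square$

## S5 Proofs of Theorems 5 and 6

### S5.1 Proof of Theorem 5

Use half of the target sample to run Algorithm 1 for every $\ell\le L$ and every combination of the following values:

- dyadic $r\in[1/n_0,1]$;
- dyadic $\alpha\in[1/(4K),1]$;
- $s=2^i\wedge p$ with $2^i\le4(n_0+K)$.

Project the outputs onto the unit ball, and add the candidate $0$. There are at most $C\log^3n_0$ candidates.

If $r_L^*$ exceeds a small constant, the candidate $0$ has error at most $Cr_L^*$. Otherwise, let $\ell$ attain the minimum in $r_L^*$. Then $s\log2\le n_0\vee K$ and $r_\ell^2\ge(\log2)/n_0$. If $\ell\ge1$, also $K\alpha^2\ge\log2$. So the grid contains values of $s$ and, when needed, $\alpha$ that satisfy the assumptions and are within a factor two of the true ones. These changes, and halving the target sample, alter $r_\ell$ by a constant factor. By Theorem 2, some candidate $\beta^*$ has error $e\le Cr_L^*$ with probability at least $7/8$.

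We select by a tournament in the manner of Birgé (2006). Put $\epsilon^2=Cn_0^{-1}\log\log n_0$. We may assume $\epsilon\le1$, since otherwise the claim is trivial. By (2.4), with probability at least $7/8$ the second half of the target sample estimates every difference $\mathcal R_{P_0}(\beta')-\mathcal R_{P_0}(\beta)$ to within $\epsilon\|\beta'-\beta\|$. In each pair, declare as winner the candidate with the smaller estimated risk, breaking ties arbitrarily.

Let $\hat\beta$ minimize the largest distance to a candidate that beats it. If $\beta'$ beats $\beta^*$, Assumption 1 gives
$$
\|\beta'-\beta^{(0)}\|^2/(2\Lambda)\le\Lambda e^2/2+\epsilon(\|\beta'-\beta^{(0)}\|+e).
$$
Hence $\|\beta'-\beta^*\|\le C(e+\epsilon)$. The criterion is therefore at most $C(e+\epsilon)$ at $\beta^*$, and so also at $\hat\beta$. If these two candidates differ, one beats the other. Thus $\|\hat\beta-\beta^*\|\le C(e+\epsilon)$.

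Finally, Corollary 1 gives $(r_L^*)^2\ge cn_0^{-1}\log\{1+(p\wedge\sqrt{n_0})\}$. This dominates $\epsilon^2$, up to a constant, when $p\ge\log n_0$. $\square$

### S5.2 Proof of Theorem 6

Start from $0$ and take $T=\lceil C\log n_0\rceil$ projected gradient steps. Step $t$ uses $\lfloor K/T\rfloor$ fresh sources and $n_t=\lfloor n_0/\{2(T-t+1)^2\}\rfloor$ fresh target observations. We condition on the past and suppress the current point $\beta$.

**The constraint set.** Put $S_i=-X_i\psi_\tau(Y_i-X_i^\top\beta)$. Let $\hat{\mathbf M}$ be the symmetric part of the average, over sources, of
$$
(S_1\otimes\dots\otimes S_\ell)(S_{\ell+1}\otimes\dots\otimes S_{2\ell})^\top.
$$
Its mean is $\mathbf M=\int g_P^{\otimes\ell}(g_P^{\otimes\ell})^\top dG$, and $\mathbb E\|\hat{\mathbf M}-\mathbf M\|_F^2\le(\Lambda p)^{2\ell}/\lfloor K/T\rfloor$. By the assumption on $K$, with probability at least $7/8$ the event $\mathcal A_t=\{\|\hat{\mathbf M}-\mathbf M\|_F\le p^{-\ell}\}$ holds at every step.

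Define
$$
Q(u)=\alpha^{-1}(u^{\otimes\ell})^\top(\hat{\mathbf M}+p^{-\ell}I)u^{\otimes\ell},
$$
$$
\mathcal K=\{z:\ u\mapsto Q(u)-2\ell\,u^\top z+2\ell-1\text{ is a sum of squares}\}.
$$
The set $\mathcal K$ is closed and convex. Projection onto it is a semidefinite program of size $p^{O(\ell)}$. Evaluating the polynomial at $u/(u^\top z)$ shows that $(u^\top z)^{2\ell}\le Q(u)$ for $z\in\mathcal K$ and $u^\top z\ne0$.

On $\mathcal A_t$, the polynomial $Q-M_\ell/\alpha$ is a sum of squares, and $Q(u)\le\{M_\ell(u)+2p^{-\ell}\|u\|^{2\ell}\}/\alpha$. With $x_P=u^\top g_P$,
$$
M_\ell/\alpha-2\ell\,u^\top g_{\bar P}+2\ell-1=\int\big\{(1/\alpha-\omega)x_P^{2\ell}+\omega\,(x_P^{2\ell}-2\ell x_P+2\ell-1)\big\}\,dG.
$$
Both terms in the integrand are nonnegative univariate polynomials in $x_P$, hence sums of squares. Sums of squares of bounded degree form a closed convex cone. Therefore $g_{\bar P}\in\mathcal K$ on $\mathcal A_t$.

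**The gradient estimate.** Write the average of the fresh target scores as $g_{P_0}+\xi$. Let $\hat g$ be its projection onto $\mathcal K$, with $\hat g=0$ if $\mathcal K$ is empty. On $\mathcal A_t$, the projection inequality gives
$$
\|\hat g-g_{\bar P}\|^2\le(g_{P_0}+\xi-g_{\bar P})^\top(\hat g-g_{\bar P})\le h\|\hat g-g_{\bar P}\|+2Q(\xi)^{1/(2\ell)}.
$$
The Marcinkiewicz–Zygmund inequality gives $\mathbb E(z^\top\xi)^{2\ell}\le C\|z\|^{2\ell}n_t^{-\ell}$ for fixed $z$. Hence $\mathbb EM_\ell(\xi)\le Cn_t^{-\ell}$ and $\mathbb E\|\xi\|^{2\ell}\le Cp^\ell n_t^{-\ell}$. It follows that
$$
\mathbb E\{\|\hat g-g_{P_0}\|\mathbf 1_{\mathcal A_t}\}\le C\{h+(\alpha^{1/\ell}n_t)^{-1/4}\}.\tag{S.8}
$$

**The iteration.** Replace $\beta$ by the projection of $\beta-\hat g/(2\Lambda^3)$ onto the unit ball. Assumption 1 gives
$$
g_{P_0}(\beta)^\top(\beta-\beta^{(0)})\ge\|\beta-\beta^{(0)}\|^2/(2\Lambda),\qquad\|g_{P_0}(\beta)\|\le\Lambda\|\beta-\beta^{(0)}\|.
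$$
So the error $e_t$ after step $t$ satisfies
$$
e_t\le\vartheta e_{t-1}+\|\hat g-g_{P_0}\|,\qquad\vartheta=\{1-1/(4\Lambda^4)\}^{1/2}<1.
$$
We have $\sum_t\vartheta^{T-t}(T-t+1)^{1/2}\le C$, and $\vartheta^T\le1/n_0$ by the choice of $T$. By (S.8),
$$
\mathbb E\{e_T\mathbf 1_{\cap_t\mathcal A_t}\}\le C\{h+(\alpha^{1/\ell}n_0)^{-1/4}\}.
$$
Markov's inequality completes the proof. $\square$
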